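# Holding cost under a fixed number of trips in the capacitated inventory access point problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Capacitated Splittable Inventory Access Point (IAP) problem, vehicles of capacity $U$ supply one customer over $T$ periods with monotonic holding costs. The published bi-factor algorithms trade holding cost against routing cost, and their routing factor never drops below 2. We ask how well the holding cost can be approximated when no extra trip is allowed. For integer demands and capacity, we give a $(1+\varepsilon)$-approximation whose running time is quasi-polynomial in $T$ and $U$. The dependence on $U$ cannot be removed unless NP has quasi-polynomial algorithms: when $U$ is written in binary, every factor below $19/18$ is NP-hard.

*Keywords:* Approximation algorithms; Inventory access point; Lot-sizing; Hardness of approximation

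## 1. Introduction

A replenishment plan spends money on transportation and on storage, and lot-sizing models usually minimize the sum of the two [17]. Often, however, transportation is contracted in advance. The number of trips is then a constraint, and the planner chooses only their dates and loads.

The Inventory Access Point (IAP) problem is a basic model for these decisions. Jiao and Ravi [12] introduced it as the one-customer case of inventory routing with facility location, for which it also serves as a sub-routine [5]. For the capacitated splittable version, Marfurt Alarcón and Pedrosa [15] obtained a curve of guarantees: for each $0<\alpha<1$, a factor $\frac1{1-\alpha}$ on the holding cost and a factor $1+\frac1\alpha$ on the routing cost. The two factors meet at 2.619.

We study the end of the trade-off that this curve does not reach. *If the routing factor must be exactly 1, how small can the holding factor be?* Even a very accurate approximation of the total cost does not answer this question. It may add trips, and its error may exceed the entire holding cost. We show that the answer depends on the magnitude of the vehicle capacity.

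### 1.1. Problem definitions

The periods are $1,\dots,T$. Period $t$ has an integer demand of $d_t\ge0$ units, each to be delivered in some period $s\le t$ at a rational holding cost $h_{st}\ge0$. Holding costs are monotonic: $h_{rt}\ge h_{st}$ whenever $r\le s\le t$. A trip carries at most $U$ units, where $U$ is a positive integer. A period may have several trips, and a demand may be divided among trips and periods. Once the trips are fixed, loading them is a transportation problem, so some optimal loading is integral.

In *Capacitated Splittable IAP*, each trip costs $W$, and we minimize routing plus holding cost. A $(\lambda_h,\lambda_r)$-approximation returns a solution of cost at most $\lambda_hH^*+\lambda_rR^*$, where $H^*$ and $R^*$ are the holding and routing costs of an optimal solution.

In *Budgeted IAP*, we are given an integer $K\ge\sum_t d_t/U$ instead of $W$. We minimize the holding cost over solutions with at most $K$ trips, and denote the optimum by $H(K)$.

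### 1.2. Related works

The algorithm of Jiao and Ravi [12] is a $(2,3)$-approximation, which is the point $\alpha=1/2$ of the curve in [15]. For the closely related multi-item lot-sizing problem with hard capacities, Levi, Lodi and Sviridenko [13] gave a 2-approximation when capacities are uniform. Li [14] handled arbitrary capacities, with factors $5/2$ for holding and $10$ for ordering. None of these guarantees preserves the number of orders.

Exact algorithms are known for more structured costs. They cover items that can be ranked by their holding rates [1,8], unit jobs with time windows that are grouped into batches [4,6], and the flow time of unit jobs under a budget of active slots [7]. We know of no earlier approximation result for Budgeted IAP with arbitrary monotonic costs.

Our algorithm borrows several ideas. Recursing on a coarse description of what crosses a cut comes from Bansal et al. [3]. Höhn, Mestre and Wiese [11] pay for the error of such a description with a few extra tasks of longest reach; see also [2] for scheduling with general costs. We also use linear grouping [9], and our blocks resemble the intervals in Baptiste's dynamic program [4].

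The additional difficulty here is that an extra unit helps only if it can exchange places with a unit that crosses the cut, and due dates may forbid this. We therefore choose the cut so that the required exchanges are feasible.

### 1.3. Our results

For $0<\varepsilon\le1$, we give a $(1+\varepsilon)$-approximation for Budgeted IAP with running time $2^{O(\varepsilon^{-1}\log^6(2TU/\varepsilon))}$ times a polynomial in the input length. This is a quasi-polynomial approximation scheme whenever $U$ is quasi-polynomially bounded in $T$. The integer demands and the holding costs may be arbitrarily large.

For unrestricted $U$, we show that every factor below $19/18$ is NP-hard, even if $K$ is the least feasible number of trips. Table 1 states both results in bi-factor form.

**Table 1.** Factors for Capacitated Splittable IAP with integer demands and capacity.

| Holding | Routing | Complexity | Reference |
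|---|---|---|---|
| $2$ | $3$ | polynomial | [12] |
| $1/(1-\alpha)$ | $1+1/\alpha$ | polynomial | [15] |
| $1+\varepsilon$ | $1$ | quasi-polynomial in $T$ and $U$ | this paper |
| below $19/18$ | $1$ | NP-hard for $U$ in binary | this paper |

Section 2 explains why the known relaxation does not suffice. Section 3 presents the algorithm. Section 4 proves the lower bound and derives the bi-factor statements.

## 2. The limit of the linear relaxation

The algorithms in [12,15] round a linear program in which $y_s$ is the number of trips in period $s$, and $x_{st}$ is the fraction of $d_t$ delivered in period $s$. Its constraints are

$$\sum_{s\le t}x_{st}\ge1,\qquad Uy_s\ge\sum_{t\ge s}d_tx_{st},\qquad y_s\ge x_{st}\ge0 .$$

Take $T=U=2$, $d_1=d_2=3$, $h_{11}=h_{22}=0$ and $h_{12}=1$. The fractional solution $y_1=y_2=3/2$ uses three trips and has no holding cost. An integral solution needs two trips in period 1, so with three trips it pays holding cost at least 1. Thus no finite holding factor can be proved against this relaxation when the routing factor is 1. We work directly with an optimal integral solution.

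## 3. A $(1+\varepsilon)$-approximation with no extra trips

We first make the number of units depend only on $T$ and $U$.

**Lemma 1.** *It suffices to consider instances with $K\le T^2$ and exactly $M=KU$ units, where each unit has its own due period and monotonic cost function.*

**Proof.** Among optimal integral solutions, take one that delivers the most units in their due periods. No period $s<t$ receives $U$ or more units of demand $t$, since we could put $U$ of them in one trip and move that trip to $t$. Hence period $t$ receives at least $d_t-(T-1)U$ of its own units.

We may therefore fix $\max\{0,\lfloor d_t/U\rfloor-T+1\}$ full trips in period $t$, and subtract them from $d_t$ and from the budget. Afterwards $d_t<TU$ for all $t$. If now $K\ge T^2$, every unit can be delivered in its due period, which is optimal. Otherwise, add $KU-\sum_td_t$ dummy units, due at $T$ and of cost zero in every period. □

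We write $\tau_j$ for the due period of unit $j$, and $h_j(s)$ for the cost of delivering it in period $s\le\tau_j$.

Next, we guess the largest cost $\gamma$ paid by a unit in an optimal solution. There are $O(T^2)$ candidates. Replace costs above $\gamma$ by $\infty$, and costs at most $\varepsilon\gamma/(2M)$ by zero. This preserves monotonicity and does not increase the optimum. It underestimates the cost of any solution by at most $\varepsilon\gamma/2$.

Let $L=\lceil\log_2(2M/\varepsilon)\rceil$, $c_0=0$, and $c_i=2^i\varepsilon\gamma/(2M)$ for $1\le i\le L$. The *class* of a finite cost is the least $i$ such that the cost is at most $c_i$. A cost of class $i$ is at least $c_i/2$. The *$i$-reach* of unit $j$ is

$$\rho_i(j)=\min\{s\le\tau_j: h_j(s)\le c_i\},$$

or $\infty$ if the set is empty. The *$i$-order* sorts units by non-decreasing $i$-reach, breaking ties by index.

### 3.1. Subproblems and splits

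A *subproblem* $I=(N,P,b,k)$ consists of a set $N$ of at most $M$ units, a set $P$ of *open* periods, a number $b_s$ of prepaid places in each period $s$, and a number $k$ of trips. A solution chooses non-negative integers $y_s$, zero outside $P$, with sum $k$. It assigns each unit $j$ to a period $\varphi(j)\le\tau_j$, so that period $s$ receives exactly $b_s+Uy_s$ units. Its cost is $\sum_jh_j(\varphi(j))$.

Let $\mathrm{opt}(I)$ be the minimum cost, or $\infty$ if there is no solution. Initially all periods are open, $b=0$ and $k=K$. For an interval $J$ of periods, $N_J$ denotes the set of units due in $J$.

A *split* consists of an interval $J=(l,r]$, a set $F\subseteq N_J$ of *forwarded* units, non-negative integers $v_1,\dots,v_l$ with sum at most $|N_J\setminus F|$, and an integer $0\le k'\le k$. It defines two subproblems.

- The *inner* subproblem has units $N_J\setminus F$, open periods $P\cap J$ and $k'$ trips. It has $b_s$ prepaid places for $s\in J$, $v_s$ for $s\le l$, and none after $r$.
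- The *outer* subproblem has open periods $P\setminus J$ and $k-k'$ trips. It keeps the prepaid places outside $J$ and has none in $J$. Its units are $(N\setminus N_J)\cup F$, together with $v_s$ *placeholders* for each $s\le l$. Such a placeholder is due at $l$, costs zero in $[s,l]$, and costs $\infty$ before $s$.

**Lemma 2.** *Finite-cost solutions of the inner and outer subproblems can be merged into a solution of $I$ that costs at most the sum of their costs.*

**Proof.** Keep the trips of both solutions. The inner solution assigns exactly $v_s$ units to each period $s\le l$. Put these units in the places of the $v_s$ corresponding placeholders. Those places lie in $[s,l]$, so no unit is late, and by monotonicity no cost increases. □

A *dyadic interval* is a set $(x2^e,(x+1)2^e]\subseteq[1,T]$ with integers $x,e\ge0$. Let $\Lambda=\lfloor\log_2T\rfloor+1$. Each period lies in at most $\Lambda$ dyadic intervals. The maximal dyadic subintervals of an interval $J$ form a partition $\mathcal B(J)$ of $J$ with at most $2\Lambda$ parts.

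Set $p=\lceil72\Lambda^2/\varepsilon\rceil$. A split is *simple* if:

- $|P\cap J|$ and $|P\setminus J|$ are both at most $\frac34|P|$;
- $F=\bigcup_{B\in\mathcal B(J)}\bigcup_{i=0}^LF_{B,i}$, where $F_{B,i}$ is a prefix of $N_B$ in the $i$-order;
- at most $2+2\Lambda(L+1)p$ of the numbers $v_s$ are nonzero.

Algorithm 1 tries all simple splits.

**Algorithm 1** Solve$(I)$.

```
1: if |P| < 12 then
2:    enumerate all ways to place the k trips in P
3:    solve the assignment problem for each of them
4: else
5:    for each simple split of I do
6:       call Solve on the inner and on the outer subproblem
7:       if both calls succeed, merge their solutions by Lemma 2
8:    end for
9: end if
10: return a cheapest finite-cost solution found, or fail
```

### 3.2. Choosing the interval

Fix a subproblem with $n=|P|\ge12$ and finite optimum $\mathrm{opt}$. Fix also an optimal solution $(y,\varphi)$, with loads $q_s=b_s+Uy_s$. We will reassign units, but we never change $y$ or $q$.

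For $0\le a\le T$, let $R^a=\{j:\varphi(j)>a\}$. For each dyadic interval $B$ and class $i$, define

$$A^a_{B,i}=\{j\in N_B:\varphi(j)\le a,\ h_j(\varphi(j))\text{ has class }i\},\qquad \kappa^a_{B,i}=\lfloor|A^a_{B,i}|/p\rfloor,$$

$$C^a_{B,i}=\{j\in N_B\cap R^a:\rho_i(j)\le a\}.$$

The units of $C^a_{B,i}$ are delivered after $a$, but could be delivered at $a$ for at most $c_i$. These sets grow with $i$. Since a cost of class $i$ is at least $c_i/2$,

$$\sum_{i=0}^L\kappa^a_{B,i}\,c_i\le\frac2p\sum_{j\in N_B}h_j(\varphi(j)).\tag{1}$$

We build a *reserve* $Z^a_B$ as follows. For $i=0,\dots,L$ in turn, pick the $\kappa^a_{B,i}$ latest-due units of $C^a_{B,i}$ that have not yet been picked for $B$. If fewer remain, pick all of them. Let $Z^a$ be the union of $Z^a_B$ over all dyadic intervals $B$. Then $Z^0=\emptyset$, and summing (1) gives

$$\sum_{j\in Z^a}h_j(a)\le\frac{2\Lambda}{p}\,\mathrm{opt}.\tag{2}$$

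For a set $Q$ of units, call a period $s$ *$Q$-free* if

$$q_s+\dots+q_t>|Q\cap N_{[s,t]}|\qquad\text{for every }t\in[s,T].\tag{3}$$

**Lemma 3.** *Deleting one unit from $Q$ keeps every free period free, and creates at most one new free period.*

**Proof.** The first claim is immediate. Let $Q'=Q\setminus\{e\}$, and suppose that $s<s'$ both become free. Then there is $t$ with $\tau_e\in[s,t]$ and $q_s+\dots+q_t=|Q'\cap N_{[s,t]}|+1$. Since $s'$ also becomes free, $s'\le\tau_e\le t$. Adding (3) for $Q'$ on $[s,s'-1]$ and on $[s',t]$ gives $q_s+\dots+q_t\ge|Q'\cap N_{[s,t]}|+2$, a contradiction. □

The next lemma finds a balanced interval that is filled by its own units and holds no unit of the reserve.

**Lemma 4.** *There are an interval $J=(l,r]$, an integer $0\le a\le l$, a set $E$ with $Z^a\subseteq E\subseteq R^a$, and an assignment $\psi$ with loads $q$, such that the following hold. Here $\sigma(j)=a+1$ for $j\in E$, and $\sigma(j)=\varphi(j)$ otherwise.*

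*(i) $n/3<|P\cap J|\le3n/4$.*

*(ii) $\sum_jh_j(\sigma(j))\le(1+4\Lambda/p)\,\mathrm{opt}$.*

*(iii) $\sigma(j)\le\psi(j)\le\tau_j$ for all $j$, and $\psi(j)=\varphi(j)$ for $j\notin R^a$.*

*(iv) Every unit with $\psi(j)\in J$ belongs to $N_J\setminus E$.*

*(v) Every unit of $N_J\cap(R^a\setminus E)$ has $\psi(j)\ge l$.*

**Proof.** An *$(a,Q)$-block* is a maximal interval in $(a,T]$ with no $Q$-free period. Its *weight* is its number of open periods. Let $Q^a=R^a\setminus Z^a$.

No period is free for $Q^0=N$, because (3) fails at $t=T$. So there is a $(0,Q^0)$-block of weight $n$, while there is no $(T,Q^T)$-block. Let $a<T$ be the largest index for which some $(a,Q^a)$-block has weight above $2n/3$.

Starting from $Q^a$, delete the units outside $Q^{a+1}$ one at a time. At the end, every $Q^{a+1}$-free period is free. Each block is then contained in an $(a+1,Q^{a+1})$-block, apart from period $a+1$, so its weight is at most $2n/3+1$.

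Let $Q$ be the first set in this sequence for which all $(a,Q)$-blocks have weight at most $2n/3+1$. One of these blocks has weight above $n/3$. This is clear if $Q=Q^a$. Otherwise, by Lemma 3, the last deletion removed a single period from a block of weight above $2n/3+1$, leaving at most two blocks. Let $J=(l,r]$ be a block of weight above $n/3$. Since $n\ge12$, we have (i).

Let $E=R^a\setminus Q$. Then $E\supseteq Z^a$, and every unit of $E$ belongs to $Z^a\cup Z^{a+1}$ or has $\varphi(j)=a+1$. Applying (2) to $a$ and to $a+1$, and using monotonicity, gives (ii).

The assignment $\varphi$ satisfies (iii). Among all assignments with loads $q$ that satisfy (iii), choose $\psi$ to maximize $\sum_{j\in Q}\psi(j)$. Then

$$\text{there are no }j\in Q\text{ and }e\in E\text{ with }\psi(j)<\psi(e)\le\tau_j,\tag{4}$$

since swapping such a pair preserves (iii) and increases the sum.

We claim that a period $s>a$ is $Q$-free if and only if $\psi$ assigns a unit of $E$ to it. Suppose that $s$ holds such a unit. By (4), all units of $Q\cap N_{[s,t]}$ are assigned within $[s,t]$, and (3) follows.

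Conversely, suppose that $s$ holds no unit of $E$, and let $t$ be maximal such that $[s,t]$ holds none. All places in $[s,t]$ are taken by units of $Q$. Either $t=T$ or period $t+1$ holds a unit of $E$, so by (4) these units are due in $[s,t]$. Thus (3) fails, which proves the claim.

By the claim, $J$ holds only units of $Q$, and either $r=T$ or period $r+1$ holds a unit of $E$. With (4), this gives (iv). Similarly, either $l=a$, or period $l$ holds a unit of $E$. Then (v) follows from (iii) in the first case and from (4) in the second. □

### 3.3. Describing the units that leave the interval

**Lemma 5.** *Some simple split has inner and outer optima whose sum is at most $(1+6\Lambda/p)\,\mathrm{opt}$.*

**Proof.** Take $J,a,E,\sigma,\psi$ from Lemma 4, and omit the superscript $a$. Throughout the proof, $B$ ranges over $\mathcal B(J)$.

*Helpers.* For each $B$, and for $i=0,\dots,L$ in turn, let $G_{B,i}$ consist of the first $\kappa_{B,i}$ units of $C_{B,i}\setminus\bigcup_{i'<i}G_{B,i'}$ in the $i$-order. If fewer remain, take them all and call $(B,i)$ *exhausted*. The units of $G_B=\bigcup_iG_{B,i}$ are *helpers*.

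We compare the due periods of $G_B$ with those of the reserve $Z_B$. Fix $t$, and count only units due at $t$ or later. Let $m_i$ be their number in $C_{B,i}$. Let $z_i$ and $g_i$ be their numbers among the units picked in rounds $0,\dots,i$ for $Z_B$ and for $G_B$, respectively. Since the sets $C_{B,i}$ are nested and the reserve prefers late units,

$$z_i=\min\{z_{i-1}+\kappa_{B,i},\,m_i\},\qquad g_i\le\min\{g_{i-1}+\kappa_{B,i},\,m_i\},$$

where $z_{-1}=g_{-1}=0$. By induction, $g_L\le z_L$.

This holds for every $t$, and remains true after removing the units common to both sets. Matching the remaining units in decreasing order of due period gives an injection $\pi:G_B\setminus Z_B\to Z_B\setminus G_B$ with $\tau_{\pi(j)}\ge\tau_j$.

Let $j$ be a helper with $\psi(j)\in J$. By (iv), $j\notin Z_B$. By (iii) and (iv), the unit $\pi(j)\in E$ is assigned within $(a,l]$. Swap the two units. This is feasible for $\pi(j)$, whose new period is after $a$ and at most $\tau_j\le\tau_{\pi(j)}$. After these swaps, every helper is in $(a,l]$, and $J$ still holds only units of $N_J$.

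*Forwarded units.* If $(B,i)$ is exhausted, let $F_{B,i}=\{j\in N_B:\rho_i(j)\le a\}$. Otherwise, let $F_{B,i}$ be the shortest prefix of $N_B$ in the $i$-order that contains $G_{B,i}$. Let $F$ be the union of these prefixes. It contains all helpers.

A unit $j\in F_{B,i}$ has $\rho_i(j)\le a$. If $\varphi(j)>a$, then $j\in C_{B,i}$, and the selection rule made it a helper in some round up to $i$. Hence each forwarded unit is a helper or has $\varphi(j)\le a$. In both cases it is assigned before $J$.

*Tickets.* Consider the units of $N_J\setminus F$ that are assigned before $J$. After one more change to $\psi$, we give each of them a *ticket*, which is a period in $[\sigma(j),\psi(j)]$.

A unit of $E$ gets the ticket $a+1$. A unit of $R\setminus E$ is assigned to $l$ by (v), and gets the ticket $l$. Every remaining unit lies in some $A_{B,i}\setminus F$. This set is empty when $(B,i)$ is exhausted, because units of $A_{B,i}$ satisfy $\rho_i(j)\le\varphi(j)\le a$.

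Fix a pair $(B,i)$ for which the set is nonempty, and write $\kappa=\kappa_{B,i}$. Let its units be $j_1,\dots,j_m$, assigned to periods $s_1\le\dots\le s_m\le a$. Let the helpers in $G_{B,i}$ be $e_1,\dots,e_\kappa$, assigned to periods $s_{m+1},\dots,s_{m+\kappa}\in(a,l]$. Rotate these units by setting

$$\psi(e_x)=s_x\quad(1\le x\le\kappa),\qquad\psi(j_x)=s_{x+\kappa}\quad(1\le x\le m).$$

Loads are unchanged. No unit is late, since all of them are due after $l$. Rotations for different pairs involve disjoint sets of units. As $j_1\notin F_{B,i}$, we have $\rho_i(e_x)\le\rho_i(j_1)\le s_1$, so each $e_x$ costs at most $c_i$ in its new period.

For $j_x$, let $x'$ be the multiple of $\kappa+1$ in $[x,x+\kappa]$. Its ticket is $s_{x'}$ if $x'\le m$, and $a+1$ otherwise. In both cases the ticket lies between $s_x=\sigma(j_x)$ and $s_{x+\kappa}$. Apart from $a+1$, this uses at most $m/(\kappa+1)<p$ distinct periods.

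*The split.* Let $v_s$ be the number of tickets equal to $s$, and let $k'=\sum_{s\in J}y_s$. At most $2+2\Lambda(L+1)p$ of the numbers $v_s$ are nonzero. Together with (i), this shows that the split $(J,F,v,k')$ is simple.

For the inner subproblem, keep the trips and assignments in $J$, and assign each ticket holder to its ticket. For the outer subproblem, keep the trips and assignments outside $J$, and replace each ticket holder by a placeholder for its ticket. Both solutions are feasible, and the placeholders cost zero.

A unit that is not a helper costs at most $h_j(\sigma(j))$. A helper in $G_{B,i}$ costs at most $c_i$, whether it was rotated or remained in $(a,l]$. The intervals of $\mathcal B(J)$ are disjoint, so by (1) the helpers cost at most $2\,\mathrm{opt}/p$ in total. Adding (ii) proves the lemma. □

**Theorem 1.** *For integer demands and capacity, and $0<\varepsilon\le1$, one can find a solution of Budgeted IAP with at most $K$ trips and holding cost at most $(1+\varepsilon)H(K)$. The running time is $2^{O(\varepsilon^{-1}\log^6(2TU/\varepsilon))}$ times a polynomial in the input length.*

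**Proof.** Apply Lemma 1, run Algorithm 1 for each guess of $\gamma$, and return the solution of least original cost. The recursion has depth at most $3\Lambda$, since $|P|$ shrinks by a factor $3/4$ at each level. By Lemmas 2 and 5, the factor with respect to the modified costs is at most

$$(1+6\Lambda/p)^{3\Lambda}\le e^{\varepsilon/4}\le1+\varepsilon/2 .$$

For the correct guess, restoring the original costs adds at most $\varepsilon\gamma/2\le\varepsilon H(K)/2$.

Let $\ell=\log(2TU/\varepsilon)$. Then $\Lambda$, $L$ and $\log M$ are $O(\ell)$, and $p=O(\ell^2/\varepsilon)$. A simple split is specified by $O(\Lambda Lp)$ integers of $O(\ell)$ bits, so there are $2^{O(\ell^5/\varepsilon)}$ simple splits. The recursion tree therefore has $2^{O(\ell^6/\varepsilon)}$ nodes. Each merge and each base case takes time polynomial in $M$ and the input length. □

## 4. A lower bound of 19/18 for large capacities

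The algorithm passes a little information across each cut for each of the $L+1$ cost classes. When $U$ is exponential, there can be as many classes as there are constraints in a system of equations. We use one class per constraint to connect distant periods in an arbitrary pattern.

We reduce from the following result of Håstad [10]. Consider a system of $m$ linear equations modulo 2, each with exactly three variables. For every fixed $0<\delta<1/4$, it is NP-hard to distinguish whether some assignment violates at most $\delta m$ equations or every assignment violates at least $(1/2-\delta)m$.

A *test* is an equation together with one of the four assignments of its variables that violate it. Number the tests $v=1,\dots,\mu$, where $\mu=4m$, and let $\beta_v$ be the assignment of test $v$. For an assignment $x$ of all variables, let $\Delta_v(x)$ count the variables of test $v$ on which $x$ and $\beta_v$ differ.

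The four tests of a satisfied equation have distances $1,1,1,3$. Those of a violated equation have distances $0,2,2,2$. Writing $\mathrm{viol}(x)$ for the number of violated equations, we get

$$\sum_{v=1}^{\mu}\min\{3,\,1+\Delta_v(x)\}=9m+\mathrm{viol}(x).\tag{5}$$

Let $\theta=1+\lceil3/\delta\rceil$ and $g_v=\mu\theta^v$. The horizon is a sequence of *stations*, each with a number called its *room*. In order of time, they are:

- an initial station, with one period and room $\mu$;
- for $v=1,\dots,\mu$, a test station with periods $v^-<v^+$ and room $3g_v+1$;
- for each variable $u$, a variable station with periods $u^0<u^1$, whose room is the sum of $g_v$ over the tests that contain $u$.

Let $K$ be the number of stations, and let $U$ be one plus the sum of all rooms. We call a delivery *forbidden* if its unit cost is $11m$.

Each station has a *ballast* demand, of size $U$ minus its room, due in its last period. The ballast costs zero within the station and is forbidden earlier. In addition, each test $v$ has the following demands.

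- For each of its three variables $u$, a *literal* demand of $g_v$ units is due in $u^{\beta_v(u)}$. Its unit cost is zero in that period and $1/g_v$ in earlier periods back to $v^-$. It is forbidden before $v^-$.
- A *flexible* demand of $3g_v$ units is due in the last period. It costs zero from $v^+$ on and is forbidden earlier.
- A *penalty* demand of one unit is due in $v^-$. It costs zero there and 1 earlier.

These costs are monotonic. The total demand is $KU-\mu$ and $\mu<U$, so $K$ is the least feasible number of trips. For fixed $\delta$, all numbers have $O(m)$ bits.

The construction puts several demands in one period. To meet the definition in Section 1.1, replace such a period by consecutive copies, with one of these demands due in each copy. Every copy inherits the delivery costs of the original period. This preserves the optimum: trips of the original instance can use the first copy, and trips in different copies can be moved back to the original period.

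**Lemma 6.** *For every assignment $x$, we have $H(K)\le9m+\mathrm{viol}(x)$.*

**Proof.** Use one trip in each station, carrying its ballast. Put the trip of variable $u$ in period $u^{x(u)}$. This trip has $g_v$ places for each test $v$ that contains $u$.

If $\Delta_v(x)\le2$, put the trip of test $v$ in $v^+$, and deliver the penalty unit in the initial station. Literal demands on which $x$ agrees with $\beta_v$ use their variable trips at no cost. The others use the test trip and cost 1 each. The flexible demand takes the $\Delta_v(x)g_v$ places left in the variable trips and $(3-\Delta_v(x))g_v$ places in the test trip. The cost is $1+\Delta_v(x)$.

If $\Delta_v(x)=3$, put the trip in $v^-$. It carries the penalty unit and the three literal demands, and the flexible demand uses the variable trips. The cost is 3. The lemma follows from (5). □

**Lemma 7.** *For some assignment $x$, we have $H(K)\ge9m+\mathrm{viol}(x)-4\delta m$.*

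**Proof.** By Lemma 6, $H(K)\le10m$, so an optimal integral solution makes no forbidden delivery. The ballasts force a trip in each station. By the budget, each station has exactly one trip, and its capacity beyond the ballast is the room of the station. Define $x$ so that the trip of variable $u$ is in $u^{x(u)}$.

Suppose that the trip of test $v$ is in $v^+$. Its penalty unit is then delivered early and costs 1. Each literal demand on which $x$ differs from $\beta_v$ has no trip in its due period, so it also costs 1. The demands of $v$ cost at least $1+\Delta_v(x)$.

Suppose instead that the trip is in $v^-$. The trips after $v^-$ have total room $\sum_{w>v}(3g_w+1)+\sum_{w}3g_w$. They must carry the flexible demands of all tests $w\ge v$ and the literal demands of all tests $w>v$. The remaining room is

$$(\mu-v)+\sum_{w<v}3g_w\le3\mu\sum_{w=0}^{v-1}\theta^w\le\frac{3g_v}{\theta-1}\le\delta g_v .$$

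Thus at least $(3-\delta)g_v$ literal units of $v$ are delivered in $v^-$, at total cost at least $3-\delta$.

In both cases, the demands of $v$ cost at least $\min\{3,1+\Delta_v(x)\}-\delta$. Summing over the tests and using (5) proves the lemma. □

The two cases of Håstad's theorem give $H(K)\le(9+\delta)m$ and $H(K)\ge(19/2-5\delta)m$, respectively. Taking $\delta$ small yields the following result.

**Theorem 2.** *With demands and capacity written in binary, Budgeted IAP is NP-hard to approximate within any constant factor below $19/18$, even if $K=\lceil\sum_td_t/U\rceil$.*

**Consequences for related problems.** In Capacitated Splittable IAP, only the budgets from $\lceil\sum_td_t/U\rceil$ to $\sum_t\lceil d_t/U\rceil$ matter, and there are at most $T+1$ of them. Applying Theorem 1 to each gives a $(1+\varepsilon,1)$-approximation for integer demands and capacity, within the same time bound.

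Conversely, set $W=20m$ in the instance above. An optimal solution then uses $K$ trips, and so does the output of any $(\lambda_h,1)$-approximation with $\lambda_h<19/18$. Its holding cost would be at most $\lambda_hH(K)$, so no such algorithm runs in polynomial time unless P = NP. In particular, minimizing the total cost is NP-hard for binary data, a question raised in [12,15].

For Capacitated Unsplittable IAP, it is already NP-hard to decide whether two trips suffice [12], so the budget must be relaxed. Given a fractional assignment of demands $d_t\le U$ to trips, the rounding of Shmoys and Tardos [16] finds an integral assignment of no greater cost in which each trip becomes feasible after removing one demand. Apply it to the solution of Theorem 1, and give each removed demand its own trip in the same period. The result is an unsplittable solution with at most $2K$ trips and holding cost at most $(1+\varepsilon)H(K)$.

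Two questions remain open: whether Budgeted IAP has a polynomial-time approximation scheme when $U$ is polynomially bounded, and whether it has a constant-factor approximation for arbitrary $U$.
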